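# The between-group weight in sparse estimation of canonical vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-group sparse discriminant analysis combines a within-group term, a between-group term and a group penalty. The weight $\rho$ on the between-group term does not affect the population solution space. With two groups it does not affect the sample solution path either, and it is customarily fixed in advance. We determine its effect for any fixed number of groups $G$. With $N$ observations and $s$ relevant features out of $p$, the rate $s\log p/N$ is multiplied by an explicit function of $\rho$ and the canonical eigenvalues. We prove an upper bound, and a lower bound that holds for all penalty levels at once. The two match whenever the resulting rate is below $1/\log p$. The customary weights lose a factor equal to the ratio of the extreme eigenvalues. For three groups, a closed-form weight that can be estimated from the data removes this factor. For four or more groups no weight does so in general, and the classifier can be inconsistent under every choice of both tuning parameters.

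## 1 Introduction

In many classification problems some groups are much easier to recognize than others. Two subtypes of one tumor may overlap, while samples from another tissue lie far from both. Classical linear discriminant analysis is not troubled by a distant group, provided that all $G-1$ canonical vectors are retained. It is natural to expect the same of its sparse versions.

For two groups, Mai et al. (2012) and Fan et al. (2012) estimate the canonical vector by convex programs. Mai and Zou (2013) show that several such proposals share one solution path, and Cai and Zhang (2019) obtain the optimal excess risk $s\log p/N$. For $G$ groups, Gaynanova, Booth and Wells (2016) propose to minimize
$$\tfrac12\operatorname{Tr}(V^tWV)+\tfrac\rho2\|D^tV-I\|_F^2+\lambda\sum_{j=1}^p\|v_j\|_2,$$
where $W$ is the within-group covariance matrix and $D$ holds orthogonal contrasts of the sample means. They show that the population canonical vectors do not depend on $\rho$, and their method, MGSDA, takes $\rho=1$. Fan et al. (2012) find little effect of $\rho$ in two-group simulations and take $\rho=10$. Mai et al. (2019) use the limit $\rho=0$ with a different set of contrasts.

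The theory of these methods treats one weight at a time and gives sufficient conditions. Gaynanova and Kolar (2015) prove selection consistency of MGSDA under a signal condition that involves the largest canonical eigenvalue. Gaynanova (2020) bounds its estimation error, with constants that grow with the group means. Bing et al. (2026) bound the excess risk of regression-based multi-group rules, and their fast rates require all pairwise distances to be of the same order. These results do not show whether unequal distances do actual harm, or whether another weight would prevent it.

In this article we ask whether the choice of $\rho$ is as harmless for $G>2$ as it is for $G=2$. The answer is governed by an explicit number $\chi(\rho)\ge1$. We obtain:

(a) an upper bound of order $\chi(\rho)s\log p/N$ on the subspace error and the excess risk, with no upper limit on the distances between groups;

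(b) a corresponding lower bound, which holds simultaneously over the tuning parameters and therefore covers cross-validation and oracle tuning;

(c) the optimal weight in closed form, together with a data-driven version. It gives $\chi=1$ for $G=3$, whereas $\min_\rho\chi(\rho)$ can be arbitrarily large for $G\ge4$.

Related effects are known elsewhere. Loog et al. (2001) observe that distant groups distort discriminant analysis when fewer than $G-1$ vectors are kept. Here all vectors are kept, and the distortion comes from the penalty. Liu et al. (2015) note that a single group penalty is poorly suited to regression tasks with unequal noise levels. Zhang et al. (2017) and Bellec (2018) prove lower bounds for penalized regression across tuning parameters, and we borrow the division into a noisy regime and a biased regime. Our upper bound adapts arguments of Bickel et al. (2009) and Lounici et al. (2011).

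Section 2 defines $\chi$ and the proposed weight. Section 3 states the bounds, Section 4 gives examples, and Section 5 discusses limitations. Proofs are in Appendix A.

## 2 Methodology

### 2.1 Notation

Put $q=G-1$. The $j$th row of a matrix $V$, written as a column, is $v_j$, and $V_T$ consists of the rows indexed by $T$. We write $\|V\|_{1,2}=\sum_j\|v_j\|_2$, $\|V\|_{\infty,2}=\max_j\|v_j\|_2$ and $\|v\|_\Sigma^2=v^t\Sigma v$. An unmarked norm is Euclidean for vectors and Frobenius for matrices. The standard basis vectors are $e_k$.

Positive constants $c,C$ depend only on $G$ and on the constant $K$ in condition (C2) below, and may change between occurrences. We write $x\asymp y$ if $cy\le x\le Cy$.

### 2.2 Estimation problem

Group $g$ contributes $N/G$ independent observations from $N(\mu_g,\Sigma)$, with sample mean $\bar X_g$. A new observation belongs to each group with probability $1/G$. Let $W$ be the pooled covariance matrix with divisor $N-G$. Take scores $\theta_g\in\mathbb R^q$ with $\sum_g\theta_g=0$ and $G^{-1}\sum_g\theta_g\theta_g^t=I$, and set
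$$D=\frac1G\sum_g\bar X_g\theta_g^t,\qquad \Delta=\frac1G\sum_g\mu_g\theta_g^t,\qquad \Psi=\Sigma^{-1}\Delta,\qquad M=\Delta^t\Sigma^{-1}\Delta .$$
Then $\mu_g-\mu_h=\Delta(\theta_g-\theta_h)$, and $\|\theta_g-\theta_h\|^2=2G$ for $g\neq h$. The columns of $\Psi$ span the canonical vectors. The eigenvalues $\gamma_1\le\dots\le\gamma_q$ of $M$ are the canonical eigenvalues.

For $\lambda>0$ and $0\le\rho<\infty$, consider
$$\min_{V\in\mathbb R^{p\times q}}\ \tfrac12\operatorname{Tr}(V^tWV)+\tfrac\rho2\|D^tV\|^2-(1+\rho)\operatorname{Tr}(D^tV)+\lambda\|V\|_{1,2}.\tag{1}$$
For $\rho>0$, multiplying $V$ and $\lambda$ by $\rho/(1+\rho)$ recovers the criterion in the Introduction. For $\rho=\infty$ we replace the two middle terms by the constraint $D^tV=I$. Gaynanova et al. (2016) use Helmert scores. Any other choice only rotates $V$, so we choose the scores freely.

Let $a=1/(1+\rho)$ and $b=1-a$. For every $\rho\in[0,\infty]$, a matrix $V$ is a solution if and only if
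$$DQ-WV=\lambda U,\qquad aQ+bD^tV=I\tag{2}$$
for some $q\times q$ matrix $Q$ and some $U$ with $\|u_j\|\le1$ and $u_j^tv_j=\|v_j\|$ for all $j$.

The classification rule of Gaynanova et al. (2016) is ordinary discriminant analysis applied to $V^tX$. It is defined when $W$ is positive definite on $\operatorname{span}V$. It prefers group $g$ to group $h$ when $w^t\{x-(\bar X_g+\bar X_h)/2\}>0$, where
$$w\in\operatorname{span}V,\qquad V^tWw=V^t(\bar X_g-\bar X_h).\tag{3}$$
Ties go to the smaller label. Let $\operatorname{excess}(V)$ be its error probability, given the training data, minus the Bayes error. We measure the subspace error by
$$\operatorname{loss}(V)=\max_{0\ne\beta\in\operatorname{span}\Psi}\ \min_{v\in\operatorname{span}V}\frac{\|\beta-v\|_\Sigma^2}{\|\beta\|_\Sigma^2}.$$

### 2.3 Proposed choice of the weight

Choose scores that make $M$ diagonal. The unpenalized population solution is $\Psi(aI+bM)^{-1}$. At this solution, the entries in the $k$th column of the sample gradient have standard deviation of order $f_k/\sqrt N$, where
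$$f_k=f_\rho(\gamma_k),\qquad f_\rho(\gamma)=\frac{\sqrt{1+\gamma}}{a+b\gamma}.$$
If $\gamma_k\ge1$, the $k$th column of the solution also has length of order $f_k$. A single $\lambda$ must exceed the noise in the largest column, while its bias matters most in the smallest. With $f_{\max}=\max_kf_k$ and $f_{\min}=\min_kf_k$, this suggests the index
$$\chi(\rho)=f_{\max}^2/f_{\min}^2 .$$

**Proposition 1.** *Let $x_k=\sqrt{1+\gamma_k}$. Then $\chi(0)=\chi(1)=x_q^2/x_1^2$. If $\gamma_1\ge1$, then $\chi(1)\le\chi(\rho)\le4\chi(1)$ for all $\rho\ge1$. The function $\chi$ is minimized at*
$$\rho^*=\frac1{1+\sqrt{(1+\gamma_1)(1+\gamma_q)}},\qquad\text{with}\qquad \chi^*=\chi(\rho^*)=\max_k\left\{\frac{x_k(x_1+x_q)}{x_k^2+x_1x_q}\right\}^2 .$$
*Hence $\chi^*=1$ for $G\le3$, and in general*
$$\chi^*\asymp\max_k\min\left\{\frac{1+\gamma_k}{1+\gamma_1},\frac{1+\gamma_q}{1+\gamma_k}\right\}.$$

The optimal weight always lies in $(0,1/2]$. To use it, we need the eigenvalues only up to constant factors. Let $\nu^2(z)$ be $\|z\|^2$ plus the sum of the $\lfloor N/\log p\rfloor$ largest squared entries of $Dz$. Define
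$$\hat x_k=\min_{\dim\mathcal S=k}\ \max_{z\in\mathcal S,\,\|z\|=1}\nu(z),\qquad \hat\rho=\frac1{1+\hat x_1\hat x_q},\qquad \hat\lambda=C_0\sqrt{\frac{\log p}N}\max_kf_{\hat\rho}(\hat x_k^2-1),\tag{4}$$
where $\mathcal S$ ranges over subspaces of $\mathbb R^q$ and $C_0$ is a sufficiently large constant. For three groups, $\hat x_1$ and $\hat x_2$ are the minimum and maximum of $\nu$ on the unit circle.

### 2.4 Connection with other criteria when $G\le3$

The special role of two and three groups also has an exact finite-sample form.

**Proposition 2.** *Let $h$ be convex and differentiable on $(0,\infty)$. Suppose that $V$ minimizes*
$$\tfrac12\operatorname{Tr}(V^tWV)+\operatorname{Tr}h(D^tV)+\lambda\|V\|_{1,2}$$
*among matrices for which $D^tV$ is symmetric and positive definite. If $G=3$, there are $\rho$ and $r>0$ such that $rV$ solves (1) with parameters $(r\lambda,\rho)$. If $G=2$, such an $r$ exists for every $\rho$.*

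The case $G=2$ is an equivalence of the kind found by Mai and Zou (2013). For $G=3$, the family (1) already contains the solutions of all these criteria, provided that $\rho$ is allowed to vary. The proof places $G-1$ points on a line whose slope is determined by $\rho$. One point allows every slope, two points determine a slope, and three points need not be collinear.

## 3 Theory

Fix $G$ and $K\ge4$, and let $c_0$ be a sufficiently small constant. We use the following conditions.

**(C1)** $p\ge N\ge2G$ and $s\log p\le c_0N$.

**(C2)** The eigenvalues of $\Sigma$ lie in $[1/K,K]$. The set $A$ of nonzero rows of $\Psi$ has at most $s$ elements. Every Mahalanobis distance between two groups is at least one.

**Theorem 1.** *Assume (C1) and (C2). With probability at least $1-C/p$, the following statements hold simultaneously for all $\rho\in[0,1]$ and all $\lambda\ge C_1f_{\max}\sqrt{\log p/N}$, where $C_1$ is a constant.*

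1. *Problem (1) has a solution. Every solution $V$ has at most $Cs$ nonzero rows, and its classification rule is defined.*
2. *Every solution satisfies $\operatorname{excess}(V)\le Cs\lambda^2/f_{\min}^2$.*
3. *If $\gamma_1\ge1$, then also $\operatorname{loss}(V)\le Cs\lambda^2/f_{\min}^2$, and all three statements extend to $\rho\in[0,\infty]$.*

At the smallest permitted $\lambda$, the bounds are $C\chi(\rho)s\log p/N$. The next result shows that no choice of $\lambda$ removes the factor $\chi(\rho)$. Put $L=\log(ep/N)$.

**Theorem 2.** *Assume (C1), $s\ge2q$ and $p\ge Ns^{C_2}$, where $C_2$ is a sufficiently large constant. Let $1\le\gamma_1\le\dots\le\gamma_q$ and $\chi_0\ge1$ be arbitrary. There is a model with these eigenvalues that satisfies (C2), in which the irrelevant features are independent of the relevant ones, with the following property. With probability at least $1-(N/p)^c-Ce^{-cN}$, simultaneously for all $\rho\in[0,\infty]$ with $\chi(\rho)\ge\chi_0$, all $\lambda>0$ and all solutions $V$ of (1):*

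1. *The subspace error satisfies*
$$\operatorname{loss}(V)\ge c\min\left\{\frac{\chi_0sL}N,\frac1L\right\}.$$
2. *If $\gamma_1\le2$ and $\gamma_{k+1}\ge C_2\gamma_k$ for all $k<q$, the same bound holds for $\operatorname{excess}(V)$ whenever the rule is defined.*
3. *If $V$ has at most $cN/L$ nonzero rows, then it omits at least $s/(4q)$ relevant features, and $1/L$ can be replaced by $1$ in parts 1 and 2.*

Taking $\chi_0=\chi(\rho)$ treats a given weight. Taking $\chi_0=\chi^*$ gives one model in which the bound holds for every weight. Some upper bound on $\gamma_1$ is needed in part 2, since classification is easy when all groups are far apart.

**Corollary 1.** *Assume (C1) and (C2). The following bounds hold with probability at least $1-C/p$. They apply to $\operatorname{excess}(V)$, and also to $\operatorname{loss}(V)$ if $\gamma_1\ge1$.*

1. *The choice (4) gives the bound $C\chi^*s\log p/N$. For three groups this is $Cs\log p/N$.*
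2. *Let the $q\times q$ matrix $\hat Q$ maximize $|\det\hat Q|$ subject to each column having $\nu$-norm at most one. Solving (1) with $D\hat Q$ in place of $D$, $\rho=0$ and $\lambda=C_0\sqrt{\log p/N}$ gives the bound $Cs\log p/N$ for every $G$.*

The risk bound in part 1 allows collinear means and arbitrarily distant groups. Part 2 is included to show that $\chi^*$ is a cost of the criterion (1) and not of the classification problem. A related normalization of the contrasts appears in Jung et al. (2019).

**Corollary 2.** *Assume (C1), $s\ge2q$, $p\ge N^{C_2+1}$ and $C\le\Gamma\le N/(s\log^2p)$. Consider all models that satisfy (C2) and have canonical eigenvalues in $[1,\Gamma]$. With the best $\lambda$, the worst-case order in probability of both $\operatorname{loss}$ and $\operatorname{excess}$ is $s\log p/N$ times the following factor.*

| Number of groups | $\rho=0$ or $\rho\ge1$ | Best $\rho$ |
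|---|---|---|
| $G=2$ | $1$ | $1$ |
| $G=3$ | $\Gamma$ | $1$ |
| $G\ge4$ | $\Gamma$ | $\sqrt\Gamma$ |

## 4 Examples

### 4.1 The three-group case

For eigenvalues $(1,49)$, MGSDA has $\chi(1)=25$, while $\rho^*=1/11$ gives $\chi=1$. More generally, for $\gamma_1\ge1$ the definition of $\chi$ gives
$$\chi(\rho)\asymp\min\left\{\frac{\gamma_2}{\gamma_1},\ \max\left(\frac\rho{\rho^*},\frac{\rho^*}\rho\right)^2\right\}.$$
When the eigenvalues are far apart, the weight must therefore be within a constant factor of $\rho^*$ to retain the two-group rate.

### 4.2 The four-group case

For eigenvalues $(1,49,1249)$, we have $\chi(1)=625$ and $\chi^*=6.76$, attained at $\rho^*=1/51$.

Now take $s=6$ and eigenvalues $(1,N,N^2)$, so that $\chi^*\asymp N$. Let $p$ be a large fixed multiple of $N$. Theorem 2 gives a model in which, with probability at least $0.9$ for large $N$, the excess risk is bounded away from zero over all $(\lambda,\rho)$. For $p=N^2$, the lower bound is $c/\log N$ for all solutions, and a constant for those with at most $cN/\log N$ features. In both cases Corollary 1 shows that an excess risk of order $\log N/N$ is attainable.

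The irrepresentability constant in these models is zero. There is no conflict with the consistency theorem of Gaynanova et al. (2016). Its signal condition concerns $(\Sigma+\Delta\Delta^t)^{-1}\Delta$, and some relevant rows of this matrix tend to zero as a group moves away.

## 5 Discussion

The weight $\rho$ sets the relative scales of the canonical vectors on which a common penalty acts. It can equalize two different scales but never three. For three groups it should be estimated or tuned together with $\lambda$. For more groups, tuning reduces the worst-case factor to its square root, and further improvement requires a different criterion.

The lower bound has two limitations. For solutions with more than $cN/L$ features it is capped at $1/L$, and we do not know whether the cap can be removed. Its classification version assumes separated eigenvalues, although the subspace version does not. We have also kept $G$ fixed and the groups balanced. The constants have not been optimized, and the finite-sample performance of (4) remains to be studied numerically.

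## Appendix A

### Proof of Proposition 1

For $\gamma\le\gamma'$, the ratio
$$\frac{f_\rho(\gamma)}{f_\rho(\gamma')}=\sqrt{\frac{1+\gamma}{1+\gamma'}}\cdot\frac{1+\rho\gamma'}{1+\rho\gamma}$$
is nondecreasing in $\rho$. Evaluating it at $\rho=0,1,\infty$ gives the first two claims.

For $0<\rho<1$, put $r=(1-\rho)/\rho$. Then
$$f_k=\frac{r+2}{x_k+r/x_k}.\tag{5}$$
At $\rho^*$ we have $r=x_1x_q$. By convexity of $x+r/x$, it follows that $f_1=f_q=f_{\min}$, which gives the formula for $\chi^*$. Increasing $\rho$ cannot decrease any $f_k/f_q$, and decreasing $\rho$ cannot decrease any $f_k/f_1$. Hence $\rho^*$ is a minimizer.

Finally, with $u=x_k/x_1$ and $v=x_q/x_k$, the expression in braces is $(1+uv)/(u+v)$. This lies between $\min(u,v)/2$ and $\min(u,v)$. ∎

### Proof of Proposition 2

Put $Z=D^tV$. Optimality gives $DQ-WV=\lambda U$ with $Q=-h'(Z)+\Lambda$, where $\Lambda$ is a skew-symmetric multiplier. Since $V$ has full column rank,
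$$ZQ=V^tWV+\lambda\sum_{j:\,v_j\ne0}v_jv_j^t/\|v_j\|$$
is symmetric and positive definite. Symmetry gives $Z\Lambda+\Lambda Z=0$, and therefore $\Lambda=0$.

If $\zeta_i$ are the eigenvalues of $Z$, the points $(\zeta_i,-h'(\zeta_i))$ have positive coordinates and lie on a nonincreasing curve. For $q=2$ they lie on a line of nonpositive slope. Thus $aQ+bZ=I/r$ for some $r>0$ and some $a,b\ge0$ with $a+b=1$. For $q=1$, every such pair $(a,b)$ has this property. Multiplying by $r$ gives (2). ∎

### Auxiliary lemmas

Let $F=D-\Delta$, whose columns are independent $N(0,\Sigma/N)$. Write $W=E^tE$, where $E$ is independent of $F$ and has $N-G$ independent $N(0,\Sigma/(N-G))$ rows. Define
$$\Xi=\begin{pmatrix}F^t\\E\end{pmatrix}=(\xi_1,\dots,\xi_p),\qquad \ell=\sqrt{L/N},\qquad \ell_p=\sqrt{\log p/N}\ge\ell .$$
We use standard Gaussian tail, singular value and concentration bounds, as given in Vershynin (2018).

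**Lemma 1.** *Under (C1) and (C2), with probability at least $1-Ce^{-cN}$, every $v\in\mathbb R^p$ satisfies*
$$\|\Xi v\|\le C(\|v\|+\ell\|v\|_1),\qquad \|v\|\le C(\|Ev\|+\ell\|v\|_1).$$
*The same holds for $p\times q$ matrices, with $\|\cdot\|_{1,2}$ in place of $\|\cdot\|_1$.*

*Proof.* Take $k=\lfloor cN/L\rfloor$ with $c$ small, so that $\log\binom pk$ is at most a small multiple of $N$. By a union bound, all $k$-column submatrices of $E$ and $\Xi$ have singular values between two positive constants. Split the coordinates of $v$, in decreasing order of magnitude, into blocks $T_1,T_2,\dots$ of size $k$. Then $\sum_{i\ge2}\|v_{T_i}\|\le\|v\|_1/\sqrt k$, and both inequalities follow from the triangle inequality. For matrices, apply them to each column. ∎

**Lemma 2.** *Let $g_1,\dots,g_d$ be independent standard normal vectors in $\mathbb R^n$, with $d\ge2n$.*

1. *With probability at least $1-e^{-cn}$, every $y\in\mathbb R^n$ satisfies $\max_j|g_j^ty|\ge c\sqrt{\log(ed/n)}\,\|y\|$.*
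2. *Almost surely, for every $R\in\mathbb R^{n\times q}$, at most $nq$ indices satisfy $\|R^tg_j\|=1$.*

*Proof.* Part 1 is the dual form of the $\ell_1$-quotient property of Gaussian matrices (Wojtaszczyk, 2010; Foucart and Rauhut, 2013, Chapter 11).

For part 2, fix $k=nq+1$ indices. The equations $\|R^tg_j\|^2=1$ have linearly independent gradients, because $RR^tg_j\ne0$. They define a smooth manifold of dimension $nq+kn-k<kn$ in the variables $(R,g_1,\dots,g_k)$. Its projection onto $(g_1,\dots,g_k)$ has Lebesgue measure zero. ∎

### Proof of Theorem 1

Take $M$ diagonal. Write the $k$th column of $\Psi$ as $\sqrt{\gamma_k}\,\phi_k$, where $\|\phi_k\|_\Sigma=1$ if $\gamma_k>0$ and $\phi_k=0$ otherwise. With probability at least $1-C/p$, Lemma 1 holds, and
$$\|F\|_{\infty,2},\quad \max_g\|\bar X_g-\mu_g\|_\infty,\quad \max_k\|(W-\Sigma)\phi_k\|_\infty\ \le\ C\ell_p,$$
$$\|(W-\Sigma)_{TT}\|_{\rm op}\le C\ell_p\sqrt{|T|}\quad\text{whenever }|T|\ell_p^2\le1 .$$
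We work on this event, which does not involve $\lambda$ or $\rho$.

Put $Q^*=(aI+bM)^{-1}$ and $V^*=\Psi Q^*$, and define
$$\Omega=DQ^*-WV^*=FQ^*-(W-\Sigma)V^*.$$
Since $Q^*_{kk}\le f_k$ and $\sqrt{\gamma_k}Q^*_{kk}\le f_k$,
$$\|\Omega\|_{\infty,2}\le C\ell_pf_{\max}\le\lambda/2,\qquad \|F^tV^*\|\le C\lambda\sqrt s .$$

**Existence.** For $\rho=0$, the objective equals $\frac12\|E(V-V^*)\|^2-\langle\Omega,V\rangle+\lambda\|V\|_{1,2}$ up to a constant, so it is coercive. Coercivity is immediate for $\rho>0$. The constraint for $\rho=\infty$ is feasible because $D$ has full column rank almost surely.

**Estimation error.** Let $(V,Q,U)$ satisfy (2), and put $\tilde V=V-V^*$ and $\tilde Q=Q-Q^*$. Then
$$\lambda U=D\tilde Q-W\tilde V+\Omega,\qquad a\tilde Q+b(D^t\tilde V+F^tV^*)=0.\tag{6}$$
Let $r=\|E\tilde V\|+\ell_p\|\tilde V\|_{1,2}+\lambda\sqrt s$. Lemma 1 gives $\|\tilde V\|\le Cr$.

If $\gamma_k\ge1$, multiply the first equation in (6) by $\phi_k^t$. Since $\phi_k^t\Delta=\sqrt{\gamma_k}e_k^t$ and $\|\phi_k\|_1\le C\sqrt s$, we obtain
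$$\sqrt{\gamma_k}\,\|e_k^t\tilde Q\|\le Cr+C\ell_p\sqrt s\,\|\tilde Q\|.$$
If $\gamma_k<1$, then $\rho\le1$ and $a\ge1/2$. Row $k$ of the second equation then gives $\|e_k^t\tilde Q\|\le Cr$. As $\ell_p\sqrt s$ is small, the two cases together yield
$$\|(I+M)^{1/2}\tilde Q\|\le Cr.\tag{7}$$

The second equation in (6) also implies $\langle\tilde Q,D^t\tilde V+F^tV^*\rangle\le0$. Moreover, $\langle U,\tilde V\rangle\ge\|\tilde V\|_{1,2}-2\sqrt s\|\tilde V\|$. Taking the inner product of the first equation with $\tilde V$ therefore gives
$$\|E\tilde V\|^2+\tfrac\lambda2\|\tilde V\|_{1,2}\le2\lambda\sqrt s\|\tilde V\|+\|\tilde Q\|\,\|F^tV^*\|\le C\lambda\sqrt s\,r .$$
Using again that $\ell_p\sqrt s$ is small, we conclude that $r\le C\lambda\sqrt s$.

**Sparsity.** Let $T$ be any set of nonzero rows of $V$ with $|T|\ell_p^2\le1$. By (6), (7) and Lemma 1,
$$\tfrac\lambda2\sqrt{|T|}\le\|\Delta\tilde Q\|+\|F_T\tilde Q\|+C\|E\tilde V\|\le C\lambda\sqrt s .$$
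Thus $|T|\le Cs$. Since $Cs+1\le\ell_p^{-2}$ by (C1), the whole support has at most $Cs$ elements. On vectors with this support, $v^tWv\ge\|v\|^2/(2K)$, so the rule is defined.

**Subspace error.** Put $\varepsilon=\lambda\sqrt s/f_{\min}$, and note that $\varepsilon\ge c\ell_p\sqrt s$. For every $z\in\mathbb R^q$,
$$\|V(Q^*)^{-1}z-\Psi z\|_\Sigma\le C\lambda\sqrt s\,\|(Q^*)^{-1}z\|\le C\varepsilon\,(\|z\|^2+\|\Psi z\|_\Sigma^2)^{1/2}.\tag{8}$$
If $\gamma_1\ge1$, then $\|z\|\le\|\Psi z\|_\Sigma$, which gives the bound on $\operatorname{loss}(V)$.

**Excess risk.** We may assume that $\varepsilon$ is small. Fix $g\neq h$, and put $\beta=\Psi(\theta_g-\theta_h)$ and $d=\|\beta\|_\Sigma\ge1$. Let $w_0$ be the $\Sigma$-orthogonal projection of $\beta$ onto $\operatorname{span}V$. By (8), $\|w_0-\beta\|_\Sigma\le C\varepsilon d$.

For $w$ in (3) and $v=w-w_0$,
$$v^tWv=v^t(\bar X_g-\mu_g-\bar X_h+\mu_h)-v^t(W-\Sigma)w_0 .$$
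Sparsity gives $\|v\|\le C\varepsilon d$. Hence the $\Sigma$-angle $\varphi$ between $w$ and $\beta$ is at most $C\varepsilon$. The offset $u=w^t(\bar X_g+\bar X_h-\mu_g-\mu_h)/(2\|w\|_\Sigma)$ also satisfies $|u|\le C\varepsilon$.

With $\Phi$ the standard normal distribution function, the two error probabilities of this pairwise comparison sum to
$$\Phi(-\tfrac d2\cos\varphi+u)+\Phi(-\tfrac d2\cos\varphi-u)\le2\Phi(-d/2)+C\varepsilon^2 .$$
The constant does not depend on $d$, because $\Phi''$ and $d\,\Phi'(d/4)$ are bounded. If the Bayes rule chooses $g$ and the sample rule chooses $h\neq g$, their comparisons of this pair disagree. The excess risk is therefore at most the sum of the pairwise excesses. ∎

### Proof of Theorem 2

**The model.** Let $m=\lfloor s/q\rfloor-1\ge s/(4q)$, and choose disjoint sets $A_1,\dots,A_q\subset\{q+1,\dots,p\}$ of size $m$. Put
$$\epsilon=c_1\min\{\ell\sqrt{\chi_0},\,m^{-1/2}\},$$
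where the constant $c_1\le1/2$ is chosen in Step 2. Start with independent standard normal errors for all features. For each $k\le q$, add $\epsilon$ times the error of feature $k$ to the error of every feature in $A_k$. The resulting $\Sigma$ has eigenvalues in $[1/4,9/4]$.

The columns of $\Xi$ are $\xi_j=\eta_j+\epsilon\eta_k$ for $j\in A_k$, and $\xi_j=\eta_j$ otherwise. Here the $\eta_j$ are independent Gaussian vectors whose independent entries have variance $1/N$ or $1/(N-G)$.

Let the $k$th column of $\Delta$ be $\sigma_ke_k$, where $\sigma_k^2=\gamma_k/(1+m\epsilon^2)$. Put $S=\operatorname{diag}(\sigma_k)$ and $\mu_g=\Delta\theta_g$. The scores are arbitrary except in Step 4. Since
$$\Sigma^{-1}e_k=(1+m\epsilon^2)e_k-\epsilon\mathbf 1_{A_k},$$
we have $M=\operatorname{diag}(\gamma_k)$, and (C2) holds. If a vector $v$ vanishes on $A_k$, then for $z\ne0$,
$$\frac{\|\Psi z-v\|_\Sigma^2}{\|\Psi z\|_\Sigma^2}\ge\frac{m\epsilon^2}5\cdot\frac{\sigma_k^2z_k^2}{\|Sz\|^2},\qquad\text{where}\quad m\epsilon^2\asymp\min\{\chi_0sL/N,1\}.\tag{9}$$

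We work on the events of Lemma 1 and of Lemma 2 applied to the standardized columns outside $A$. One more event is added in Step 2. None of them involves $\lambda$ or $\rho$.

**Step 1. Bounds for every solution.** Let $(V,Q,U)$ satisfy (2). Define
$$Z=D^tV,\qquad H=Q+F^tV,\qquad R=\begin{pmatrix}Q\\-EV\end{pmatrix}=\begin{pmatrix}H\\0\end{pmatrix}-\Xi V .$$
The first equation in (2) becomes
$$\sigma_kQ^te_k+R^t\eta_k=\lambda u_k\quad(k\le q),\qquad R^t\xi_j=\lambda u_j\quad(j>q).\tag{10}$$
Put $\tau=\lambda/\ell$ and $\bar\tau=\tau+\ell\|V\|_{1,2}$. By (10) and Lemma 2, $\|R\|\le C\tau$, and $V$ has at most $qN$ nonzero rows outside $A$. Then (10), Lemma 1 and $Z=SV_{\{1,\dots,q\}}+F^tV$ give
$$\|EV\|+\|SQ\|\le C\tau,\qquad \|V\|+\|F^tV\|+\|H\|+\|S^{-1}Z\|\le C\bar\tau.\tag{11}$$

Let $K_0\ge1$ be the constant fixed in Step 4. It does not depend on $c_1$. Call a solution *small* if $\ell\|V\|_{1,2}\le K_0\tau$, and *large* otherwise.

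**Step 2. A small solution vanishes on some $A_k$.** Constants in this step may depend on $K_0$. Choose $k$ with $f_k=f_{\min}$. Let $\Pi$ be the Euclidean projection onto the convex set
$$\mathcal K=\{R':\ \|R'^t\xi_j\|\le1\ \text{ for all }j>q,\ j\notin A_k\}.$$
This set is independent of the vectors $\eta_j$, $j\in A_k\cup\{k\}$. Define
$$Y_0=\begin{pmatrix}H\\0\end{pmatrix}-\sum_{l\le q,\ l\ne k}\eta_lv_l^t,\qquad Y_1=Y_0-\eta_k\Big(v_k+\epsilon\sum_{j\in A_k}v_j\Big)^t,\qquad Y_2=Y_1-\sum_{j\in A_k}\eta_jv_j^t,$$
and let $R_i=\lambda\Pi(Y_i/\lambda)$. By (10), the matrix $Y_2-R=\sum_{j>q,\,j\notin A_k}\xi_jv_j^t$ lies in the normal cone of $\lambda\mathcal K$ at $R$. Hence $R_2=R$.

We claim that with probability at least $1-(N/p)^c$, all small solutions satisfy
$$\|R_0^t\eta_j\|\le\lambda/4\quad(j\in A_k\cup\{k\}),\qquad \|R_1^t\eta_j\|\le\lambda/4\quad(j\in A_k).\tag{12}$$

To prove the claim, fix $k$ and one of the pairs $(i,j)$ in (12). The columns of $Y_i$ lie in the span of the first $q$ coordinate vectors and $\eta_1,\dots,\eta_q$, with $\eta_k$ omitted when $i=0$. By (11), $Y_i/\lambda$ therefore lies in the centered ball $\mathcal B$ of radius $C/\ell$ in a space of dimension at most $2q^2$. The pair $(\mathcal B,\mathcal K)$ is independent of $\eta_j$. Conditionally on it, consider the Gaussian process
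$$\eta_j^t\Pi(Y)u,\qquad Y\in\mathcal B,\quad \|u\|=1.$$
The map $\Pi$ is 1-Lipschitz and $\Pi(0)=0$. The variance of the process is thus at most $C/(N\ell^2)=C/L$, and Dudley's inequality bounds its expected supremum by $C/\sqrt L$. By Gaussian concentration, the supremum exceeds $1/4$ with probability at most $e^{-cL}$ when $L$ is large. There are at most $2s$ triples $(k,i,j)$, and $L\ge C_2\log s$. A union bound proves the claim.

Next we bound $R^t\eta_k$. Put $y=(R_0-R)^t\eta_k$. Projections onto convex sets are firmly nonexpansive, so
$$\|R_0-R\|^2\le\langle Y_0-Y_2,R_0-R\rangle=v_k^ty+\sum_{j\in A_k}v_j^t(R_0^t\xi_j-\lambda u_j)\le v_k^ty,$$
where the last inequality uses (12). Since $\|\eta_k\|\le C$, it follows that $v_k^ty\ge c\|y\|^2$.

By (10) and (12), $\sigma_kQ^te_k=y+y'$ with $\|y'\|\le2\lambda$. Row $k$ of $aQ+bZ=I$ now reads
$$\frac a{\sigma_k}(y+y')+b\sigma_kv_k+bV^tFe_k=e_k .$$
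For every $l$ we have $a/\sigma_l+b\sigma_l\asymp1/f_l$. Taking the inner product with $y$ therefore gives
$$\|y\|\le Cf_{\min}(1+b\bar\tau)+C\lambda .$$
By (11), $1=aQ_{ll}+bZ_{ll}\le C\bar\tau/f_l$ for every $l$, so $f_{\max}\le C\bar\tau$. Also $bf_{\max}\le C$. Hence
$$f_{\min}(1+b\bar\tau)=\frac{f_{\max}+bf_{\max}\bar\tau}{\sqrt{\chi(\rho)}}\le\frac{C\bar\tau}{\sqrt{\chi_0}}\le\frac{C\lambda}{\ell\sqrt{\chi_0}}.$$
Together with (12) and the definition of $\epsilon$, this yields $\epsilon\|R^t\eta_k\|\le Cc_1\lambda$. Choose $c_1$ so that this is at most $\lambda/4$.

Finally, monotonicity of $\Pi$, (10) and (12) give
$$0\le\langle Y_1-Y_2,R_1-R\rangle=\sum_{j\in A_k}v_j^t\big(R_1^t\eta_j-\lambda u_j+\epsilon R^t\eta_k\big)\le-\frac\lambda2\sum_{j\in A_k}\|v_j\| .$$
Thus $V_{A_k}=0$. By (9) with $z=e_k$, $\operatorname{loss}(V)\ge m\epsilon^2/5$.

**Step 3. A large solution uses many irrelevant features.** For a large solution, $\bar\tau\le2\ell\|V\|_{1,2}$, so (11) gives $0<\|V\|\le C\ell\|V\|_{1,2}$. By the Cauchy–Schwarz inequality, $V$ has more than $cN/L$ nonzero rows.

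By (C1), $\|V_A\|_{1,2}\le\sqrt s\|V\|\le\|V\|_{1,2}/2$. The support bound in Step 1 then gives
$$\|V_{A^c}\|\ge\frac{\|V\|_{1,2}}{2\sqrt{qN}}\ge\frac{c\|V\|}{\sqrt L}.$$
Some column of $V$ therefore makes an angle with $\operatorname{span}\Psi$ whose squared sine is at least $c/L$. If $V$ has rank $q$, the two subspaces have equal dimension, and symmetry of their largest principal angle gives $\operatorname{loss}(V)\ge c/L$. If the rank is smaller, $\operatorname{loss}(V)=1$. This proves part 1, and part 3 apart from its statement about the excess risk.

**Step 4. The direction that separates groups 1 and 2.** Assume the conditions of part 2. Let $J\ge2$ be a constant chosen below, and take $C_2\ge J^4$. Choose the scores so that $z=\theta_1-\theta_2$ has coordinates
$$z_l=\kappa J^{l-1}/\sigma_l,$$
where $\kappa>0$ is determined by $\|z\|^2=2G$. Then $z_{l+1}\le z_l/J$, so $z_1\ge\|z\|/\sqrt2$ and $\kappa\asymp1$.

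Consider a large solution. By (2), $Z^tQ=V^tWV+\lambda V^tU$ is symmetric and has trace at least $\lambda\|V\|_{1,2}\ge\tau\bar\tau/2$. Together with $aQ+bZ=I$, this shows that $Q$ and $Z$ are symmetric and commute. They have a common unit eigenvector $\omega$, with respective eigenvalues $\alpha$ and $\zeta$, such that $\alpha\zeta\ge\tau\bar\tau/(2q)$.

By (11), $|\alpha|\,\|S\omega\|\le C\tau$ and $|\zeta|\,\|S^{-1}\omega\|\le C\bar\tau$. Consequently
$$\|S\omega\|\,\|S^{-1}\omega\|\le C,\qquad |\zeta|\ge c\bar\tau\|S\omega\|.$$
Choose $i$ with $|\omega_i|\ge q^{-1/2}$. The first inequality gives $|\omega_l|/\sigma_l\le C/\sigma_i$, so $|\omega_l|z_l\le Cz_i/J$ for $l<i$. For $l>i$ we have $z_l\le z_i/J$. The constants so far do not depend on $J$. We can therefore fix $J$ so that $|\omega^tz|\ge cz_i\ge c/\sigma_i$. It follows that
$$\|Zz\|\ge|\zeta|\,|\omega^tz|\ge c\bar\tau\ge cK_0\tau .$$

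Let $w$ solve (3) for groups 1 and 2. Then $Zz=V^tWw$ and $\|Ew\|^2=w^tDz$. Since $\|EV\|\le C\tau$,
$$\frac{|w^tDz|}{\|Ew\|}=\|Ew\|\ge cK_0.\tag{13}$$

Put $\beta=\Psi z$, so that $\|\beta\|_\Sigma\asymp1$, and let $\varphi$ be the $\Sigma$-angle between $w$ and $\beta$. Suppose that $\sin\varphi\le\delta/\sqrt L$. Then some multiple $w'$ of $w$ satisfies $\|w'-\beta\|\le C\delta/\sqrt L$. This difference has at most $qN+s$ nonzero entries, so $\ell\|w'-\beta\|_1\le C\delta$.

Lemma 1 gives $\|\Xi(w'-\beta)\|\le C\delta$, $\|\Xi\beta\|\le C$ and $\|E\beta\|\ge c$. For a small constant $\delta$, we obtain
$$\|Ew'\|\ge c,\qquad |w'^tDz|\le\|w'\|\,\|Sz\|+\|F^tw'\|\,\|z\|\le C.$$
The left side of (13) is unchanged by rescaling $w$, so it is at most $C$. Fix $K_0$ large enough that this is a contradiction. Every large solution then has $\sin^2\varphi\ge\delta^2/L$.

For a small solution, $w$ vanishes on some $A_k$. All coordinates of $Sz$ are of the same order, so (9) gives $\sin^2\varphi\ge cm\epsilon^2$, unless $w=0$.

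**Step 5. From the angle to the excess risk.** Whiten the features and center them at $(\mu_1+\mu_2)/2$. Choose coordinates in which the first two means are $\pm de_1/2$, where $d\asymp1$.

For $g\ge3$, the vector $z'=\theta_g-(\theta_1+\theta_2)/2$ is orthogonal to $z$ and has squared length $3G/2$. Since $z_1\ge\|z\|/\sqrt2$, at least half of $\|z'\|^2$ lies outside its first coordinate. The other means are therefore at distance at least $\|Sz'\|\ge\sigma_2$ from the origin.

If $w\ne0$, the rule prefers group 2 to group 1 where $x_1\cos\varphi+x_2\sin\varphi+u<0$, for a suitable second coordinate and some $u\in\mathbb R$. By symmetry between the two groups, assume $u\le0$. Let $P$ be the projection onto the span of the means, and consider the set
$$\big\{x:\ 0<x_1<\tfrac12\sin\varphi,\quad x_2<-\tfrac12,\quad \|Px-x_1e_1\|^2\le10q\big\}.$$
On this set the rule does not choose group 1. If $C_2$ is large, group 1 has the highest density there and group 2 the second highest. Their difference is at least $cx_1$ times the standard normal density.

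Under the standard normal law, the last two constraints are independent of $x_1$ and have joint probability at least $0.2$. Integration gives $\operatorname{excess}(V)\ge c\sin^2\varphi$. If $w=0$, the rule never chooses group 2, and the same calculation with $-1/2<x_1<0$ gives $\operatorname{excess}(V)\ge c$. Together with Steps 3 and 4, this proves parts 2 and 3. ∎

### Proof of Corollary 1

Work on the event used for Theorem 1. For $|T|=\lfloor N/\log p\rfloor$ we have $\|F_Tz\|\le C\|z\|$ and $\|\Delta_Tz\|\le\sqrt K\|M^{1/2}z\|$. If also $T\supseteq A$, then
$$z^tMz=(\Psi z)^t\Delta z\le\sqrt K\,\|M^{1/2}z\|\,\|\Delta_Tz\|.$$
Hence $\nu(z)\asymp\|(I+M)^{1/2}z\|$ for all $z$, and the Courant–Fischer formula gives $\hat x_k\asymp x_k$. By (5),
$$f_{\hat\rho}(\hat x_k^2-1)\asymp f_{\hat\rho}(\gamma_k)\asymp f_{\rho^*}(\gamma_k).$$
Since $\hat\rho\le1/2$ and Theorem 1 is uniform in the tuning parameters, part 1 follows.

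For part 2, maximality of the determinant and Cramer's rule give $\|z\|_\infty\le\nu(\hat Qz)$, and the triangle inequality gives $\nu(\hat Qz)\le\|z\|_1$. All singular values of $(I+M)^{1/2}\hat Q$ are therefore of order one. Repeat the proof of Theorem 1 with $Q=Q^*=\hat Q$, $V^*=\Psi\hat Q$ and $\tilde Q=0$, using the extreme singular values in place of $f_{\min}$ and $f_{\max}$. ∎

### Proof of Corollary 2

Proposition 1 and Theorem 1 give the upper bounds. For the lower bounds, note that $L\asymp\log p$ and $\Gamma sL/N\le1/L$. Apply Theorem 2 with $\chi_0=\chi(1)$ or $\chi_0=\chi^*$ to the following eigenvalues:

- for $G=2$, the single eigenvalue $1$;
- for $G=3$, the pair $(1,\Gamma)$;
- for $G\ge4$, the value $1$ followed by a geometric progression from $\sqrt\Gamma$ to $\Gamma$.

For large $\Gamma$, these satisfy the separation condition in part 2 of the theorem. Proposition 1 then gives the stated factors. ∎

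## References

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Bickel, P. J., Y. Ritov, and A. B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics* 37.

Bing, X., B. Li, and M. Wegkamp (2026). A new regression lens on multi-class classification. arXiv:2402.14260, April 2026 version.

Cai, T. T. and L. Zhang (2019). High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. *Journal of the Royal Statistical Society, Series B* 81.

Fan, J., Y. Feng, and X. Tong (2012). A road to classification in high dimensional space: the regularized optimal affine discriminant. *Journal of the Royal Statistical Society, Series B* 74.

Foucart, S. and H. Rauhut (2013). *A Mathematical Introduction to Compressive Sensing*. Birkhäuser.

Gaynanova, I. (2020). Prediction and estimation consistency of sparse multi-class penalized optimal scoring. *Bernoulli* 26.

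Gaynanova, I., J. G. Booth, and M. T. Wells (2016). Simultaneous sparse estimation of canonical vectors in the $p\gg N$ setting. *Journal of the American Statistical Association* 111. arXiv:1403.6095.

Gaynanova, I. and M. Kolar (2015). Optimal variable selection in multi-group sparse discriminant analysis. *Electronic Journal of Statistics* 9.

Jung, S., J. Ahn, and Y. Jeon (2019). Penalized orthogonal iteration for sparse estimation of generalized eigenvalue problem. *Journal of Computational and Graphical Statistics* 28.

Liu, H., L. Wang, and T. Zhao (2015). Calibrated multivariate regression with application to neural semantic basis discovery. *Journal of Machine Learning Research* 16.

Loog, M., R. P. W. Duin, and R. Haeb-Umbach (2001). Multiclass linear dimension reduction by weighted pairwise Fisher criteria. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 23.

Lounici, K., M. Pontil, S. van de Geer, and A. B. Tsybakov (2011). Oracle inequalities and optimal inference under group sparsity. *Annals of Statistics* 39.

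Mai, Q., Y. Yang, and H. Zou (2019). Multiclass sparse discriminant analysis. *Statistica Sinica* 29.

Mai, Q. and H. Zou (2013). A note on the connection and equivalence of three sparse linear discriminant analysis methods. *Technometrics* 55.

Mai, Q., H. Zou, and M. Yuan (2012). A direct approach to sparse discriminant analysis in ultra-high dimensions. *Biometrika* 99.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wojtaszczyk, P. (2010). Stability and instance optimality for Gaussian measurements in compressed sensing. *Foundations of Computational Mathematics* 10.

Zhang, Y., M. J. Wainwright, and M. I. Jordan (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electronic Journal of Statistics* 11.
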